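# Honest and Adaptive Inference for Linear Hypotheses in High-Dimensional Expected Shortfall Regression without a Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how short a confidence interval for an arbitrary linear combination of expected shortfall (ES) regression coefficients can be when the errors may have infinite variance. The interval must be valid for all $s$-sparse joint quantile and ES models whose lower tail has a bounded conditional moment of order $q\in(1,2]$. Its length is measured on models that may be sparser or lighter-tailed. We assume $p\ge n$, $s\log p\le\sqrt n$, a fixed tail level, regular conditional densities, and bounded sub-Gaussian covariates with an $\ell_1$-bounded precision matrix. A single interval attains the optimal length, up to logarithms, for all such submodels at once.

For a loading with $j$ equal nonzero entries, three consequences follow. Debiasing is minimax only up to $j\approx s^{3-2/q}$, rather than $s^2$. For $s^q\ll j\ll s^2$, a valid interval can become polynomially shorter at sparser models, which is impossible when $q=2$. For $j\ge s^2$ and $s\ge n^{2/q-1}$, protection against infinite variance costs only logarithmic factors when the variance is in fact bounded.

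**Keywords:** adaptive confidence intervals, expected shortfall, infinite variance, linear functionals, minimax lower bounds

## 1. Introduction

The expected shortfall of an outcome at level $\alpha$ is its average value below its $\alpha$-quantile. It is finite as soon as the lower tail has one moment, and it is used mainly where that tail is heavy. We observe $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$ whose conditional quantile and ES satisfy

$$Q_\alpha(Y|X)=X^{\mathrm T}\beta^*,\qquad E_\alpha(Y|X)=X^{\mathrm T}\theta^*. \tag{1}$$

The target is $a^{\mathrm T}\theta^*$ for a given loading $a\in\mathbb R^p$.

Dimitriadis and Bayer (2019) fitted (1) with a joint loss, and Barendse (2020) introduced a two-step method based on an orthogonal score. He et al. (2023) made the second step robust, and Zhang et al. (2023) treated sparse models with light tails. Our starting point is Wu et al. (2025), who debiased a penalized Huber estimator. They proved asymptotic normality when $s\log p=o(\sqrt n)$, the lower tail has three conditional moments, and $\|\Sigma^{-1}a\|_1\lesssim\|a\|_2$, where $\Sigma=\mathbb E(XX^{\mathrm T})$. Their theory does not cover infinite variance or dense loadings in general, and it contains no lower bounds.

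In practice neither the sparsity nor the number of moments is known. An analyst has to protect against pessimistic values $(s,q)$, and would like the interval to shrink if the actual values $(s_0,q_0)$ are better. We ask how far this is possible. Let $1\le s_0\le s$ and $1<q\le q_0\le2$. Put $\gamma=1-1/q$ and $\gamma_0=1-1/q_0$, and let $m_j$ be the median of $s_0$, $\sqrt j$ and $s$. Define

$$\psi(j)=\min\Big[\sqrt j\,n^{-\gamma},\ \sqrt s\,\max\big\{n^{-\gamma},(m_j/n)^{\gamma_0}\big\}\Big],\qquad \mathcal R=\max_{1\le j\le p}a_{(j)}\psi(j), \tag{2}$$

where $a_{(1)}\ge\dots\ge a_{(p)}$ are the ordered absolute entries of $a$. Under the conditions of Section 4, with $p\ge n$ and $s\log p\le\sqrt n$, we prove that **the optimal expected length is $\mathcal R$, within a factor of order $\log^2p$, for every loading $a$.** The interval that attains it does not use $(s_0,q_0)$.

The closest results concern Gaussian linear regression. Cai and Guo (2017) found the optimal length for sparse and for dense regular loadings. For $s\log p\lesssim\sqrt n$, Xie and Huang (2026) obtained the testing rate for all loadings, up to logarithms, by debiasing the large entries of $a$ and using a plug-in bound for the rest. Their rate depends only on the assumed sparsity, so nothing is gained at a sparser truth. Formula (2) agrees with it when $q=2$. When $q<2$ there is an additional range of loadings in which a gain is possible, and we obtain it with a quadratic statistic.

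For infinite variance, Sun et al. (2020) and Tajdini et al. (2026) study point estimation in mean regression. Limits on inference for a scalar mean go back to Bahadur and Savage (1956); see also Devroye et al. (2016) and Hammouda et al. (2026). Shocks too rare to appear in the sample prevent a valid interval for a mean from reaching the light-tailed length. Formula (2) shows that this obstruction persists for sparse loadings but can disappear for dense ones.

**Notation.** We write $L=\log p$ and $\ell=\log n$. For a vector $v$, $\|v\|_{(m)}$ is the Euclidean norm of its $m$ largest entries in absolute value, and $v_B$ equals $v$ on $B$ and zero elsewhere. For a matrix, $\|M\|_1$ is the largest absolute column sum. The length of an interval is $|I|$. Constants $c,C,n_0$ depend only on $\alpha$, the error level $\delta$, and the constant $K$ of Section 4.

## 2. Preliminaries

### 2.1 The Two-Step Identity

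Let $\varepsilon=Y-X^{\mathrm T}\beta^*$ have conditional distribution function $F(\cdot|X)$. For a fixed vector $\widehat\beta$, set $V=(X^{\mathrm T}\widehat\beta-Y)_+/\alpha$. Model (1) gives $\mathbb E\{(-\varepsilon)_+|X\}=\alpha X^{\mathrm T}(\beta^*-\theta^*)$. The derivative of $u\mapsto\mathbb E\{(u-\varepsilon)_+|X\}$ is $F(u|X)$, so

$$\mathbb E(V|X)=X^{\mathrm T}(\widehat\beta-\theta^*)+\zeta(X),\qquad \zeta(X)=\frac1\alpha\int_0^{X^{\mathrm T}(\widehat\beta-\beta^*)}\{F(t|X)-\alpha\}\,dt. \tag{3}$$

The remainder $\zeta$ is quadratic in the quantile error. This is the orthogonality used by Barendse (2020).

### 2.2 Honest Intervals

Let $\mathcal P(s,q)$ be the class of $s$-sparse models with $q$ lower-tail moments, as specified in Section 4. Fix $\delta\in(0,1/4]$. An interval $I$ is *honest* if $P(a^{\mathrm T}\theta^*\in I)\ge1-\delta$ for every $P\in\mathcal P(s,q)$. As in Cai and Guo (2017), the benchmark for adaptation is

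$$\mathcal L^*=\inf_{I\text{ honest}}\ \sup_{P\in\mathcal P(s_0,q_0)}\mathbb E_P|I|.$$

The choice $(s_0,q_0)=(s,q)$ gives the ordinary minimax length.

## 3. An Adaptive Interval

The construction uses $(s,q,K,\alpha,\delta)$. The constants $A_1,\dots,A_5$ are chosen sufficiently large, in that order, depending on $(K,\alpha,\delta)$. Split the data into five folds of size $\lfloor n/5\rfloor$. Let $\mathbb E_f$ denote the average over fold $f$, and let $\widehat\Sigma_f=\mathbb E_f(XX^{\mathrm T})$. Any infeasible program returns zero.

**Step 1: nuisance estimates.** On fold 1, compute the $\ell_1$-penalized quantile regression estimator $\widehat\beta$ with penalty level $A_1\sqrt{L/n}$. Use it to define $V$ on the other folds. Choose a symmetric matrix $\widehat\Omega$ with $\|\widehat\Omega\|_1\le K$ and

$$|u^{\mathrm T}(\widehat\Omega\widehat\Sigma_1-I_p)v|\le A_2\sqrt{sL/n}\quad\text{for all $2s$-sparse unit vectors }u,v. \tag{4}$$

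**Step 2: truncation levels.** For $m=1,\dots,s$, define

$$\widehat\Psi_m(r)=\mathbb E_2\min\Big(V,\frac{mL}{nr}V^2\Big),\qquad r_m^0=\max\big\{(L/n)^\gamma,\sqrt{mL/n}\big\},$$

$$\widehat r_m=\min\big[1,\ \inf\{r\ge r_m^0:\widehat\Psi_m(r)\le r\}\big],\qquad \tau_m=\frac{n\widehat r_m}{mL},\qquad \varrho_m=\sqrt L\,\widehat r_m .$$

This rule is a variant of the calibration equation of Wang et al. (2021). Here large observations enter linearly instead of being censored, so $\widehat r_m$ bounds the truncation bias as well as the noise.

**Step 3: pilot estimator.** Put $\xi_m(\theta)=X^{\mathrm T}(\widehat\beta-\theta)-V\wedge\tau_m$. We use a multiscale form of the Dantzig selector (Candès and Tao, 2007):

$$\widetilde\theta\in\arg\min\big\{\|\theta\|_1:\ \|\mathbb E_3\{X\xi_m(\theta)\}\|_{(m)}\le A_3\varrho_m\ \text{ for }m=1,\dots,s\big\}. \tag{5}$$

Let $\widehat\theta$ retain the $s$ largest entries of $\widetilde\theta$ in absolute value. The error $\Delta=\theta^*-\widehat\theta$ is then $2s$-sparse.

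**Step 4: block intervals.** Rank the coordinates by decreasing $|a_j|$, and let $l_*$ be the least integer with $2^{l_*}\ge s^2$. For $0\le l<l_*$, block $B_l$ contains the ranks in $[2^l,2^{l+1})$. Block $B_{l_*}$ contains the remaining ranks. For each $B=B_l$ we form two intervals for $a_B^{\mathrm T}\Delta$.

The first is a debiased interval, in the manner of Javanmard and Montanari (2014). Using only the covariates of fold 4, choose weights $g_i$ such that

$$\mathbb E_4g^2\le A_4\|a_B\|_2^2,\qquad \|\mathbb E_4(gX)-a_B\|_\infty\le A_4\|a_B\|_2\sqrt{L/n}. \tag{6}$$

With $\tau_0=(n/L)^{1/q}$, the interval is

$$T_l\pm A_5\|a_B\|_2\varrho_1,\qquad T_l=\mathbb E_4\big[g\{X^{\mathrm T}(\widehat\beta-\widehat\theta)-V\wedge\tau_0\}\big]. \tag{7}$$

The second interval is

$$0\pm\sqrt{2s}\,\|a_B\|_\infty R_l, \tag{8}$$

where $R_l$ is an upper confidence bound for $\|\Delta_B\|_2$. If $s\le2^l<s^2$, take $m=\lceil2^{l/2}\rceil$ and set

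$$D_f=\big[\widehat\Omega\,\mathbb E_f\{X\xi_m(\widehat\theta)\}\big]_B,\qquad U_l=D_4^{\mathrm T}D_5,\qquad R_l=A_5\min\big(\varrho_s,\ |U_l|^{1/2}+\varrho_m\big).$$

For the other blocks, set $R_l=A_5\varrho_s$. Estimating a pilot's squared error in this way is borrowed from adaptive confidence balls (Robins and van der Vaart, 2006; Nickl and van de Geer, 2013).

Let $I_l$ be the shorter of (7) and (8). Adding the intervals endpoint by endpoint, we report

$$\widehat I=a^{\mathrm T}\widehat\theta+\sum_{l=0}^{l_*}I_l.$$

## 4. Theoretical Analysis

Fix $\alpha\in(0,1)$ and $K\ge1$. The class $\mathcal P(s,q)$ consists of the laws that satisfy (1) and the following conditions.

**Condition 1.** The first coordinate of $X$ equals one, $\|X\|_\infty\le K$, and $P(|u^{\mathrm T}X|>Kt)\le2e^{-t^2}$ for all unit vectors $u$ and all $t>0$. Also, $\|\Sigma^{-1}\|_1\le K$.

**Condition 2.** Almost surely, the conditional density of $\varepsilon$ is bounded by $K$, is $K$-Lipschitz, and is at least $1/K$ at zero.

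**Condition 3.** $\|\beta^*\|_0\vee\|\theta^*\|_0\le s$, and $\mathbb E\{(-\varepsilon)_+^q|X\}\le K^q$ almost surely.

Condition 1 implies $\lambda_{\min}(\Sigma)\ge1/K$. Throughout the statements and proofs we assume

$$p\ge n\ge n_0,\qquad 2\le s\le\sqrt n/\log p,\qquad 1\le s_0\le s,\qquad 1<q\le q_0\le2. \tag{9}$$

In particular, $\mathcal P(s_0,q_0)\subseteq\mathcal P(s,q)$.

### 4.1 Upper Bounds

The first result says that $\varrho_m$ is a valid error bound on the large class and is small on the small class.

**Proposition 1.** *Assume (9). Under any law in $\mathcal P(s,q)$, with probability at least $1-C/p$,*

$$\|\widehat\theta-\theta^*\|_2\le C\varrho_k\quad\text{for all integers $k$ with }1\vee\|\theta^*\|_0\le k\le s.$$

*Under any law in $\mathcal P(s_0,q_0)$, we have $\mathbb E\varrho_m\le CL\max\{n^{-\gamma},(m/n)^{\gamma_0}\}$ for $1\le m\le s$.*

**Theorem 2.** *Assume (9). For every $a\in\mathbb R^p$, the interval $\widehat I$ is honest over $\mathcal P(s,q)$. For all $(s_0,q_0)$ simultaneously,*

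$$\sup_{P\in\mathcal P(s_0,q_0)}\mathbb E_P|\widehat I|\le C\,\mathcal R\log^2p.$$

Rejecting $H_0:a^{\mathrm T}\theta^*=c_0$ when $c_0\notin\widehat I$ therefore gives a test of level $\delta$ over $\mathcal P(s,q)$. By Markov's inequality, its power is at least $1-2\delta$ at every law in $\mathcal P(s_0,q_0)$ with $|a^{\mathrm T}\theta^*-c_0|\ge C\delta^{-1}\mathcal R\log^2p$.

### 4.2 Lower Bound and Consequences

**Theorem 3.** *Assume (9) and $K\ge K_0$, where $K_0$ depends only on $\alpha$. For every $a\in\mathbb R^p$,*

$$\mathcal L^*\ge c\,\mathcal R/\log^2n.$$

*The bound remains true if $\beta^*$ is known to be zero.*

The proof constructs two mixtures that no test can reliably separate. It therefore also limits one-sided tests, for a suitable sign of $a$ and a suitable null value.

Since $\psi$ is nondecreasing, substitution in (2) gives the following cases.

**Corollary 4.** *Under the assumptions of Theorem 3, let $a$ have $j$ entries equal to one and all others zero. Within factors of order $\log^2p$, the length $\mathcal L^*$ is as follows.*

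1. *If $q=q_0=2$, it is $n^{-1/2}\min(\sqrt j,s)$ for every $s_0$.*
2. *If $(s_0,q_0)=(s,q)$, it is $n^{-\gamma}\min(\sqrt j,s^{3/2-1/q})$.*
3. *If $(s_0,q_0)=(1,q)$, it is*
$$n^{-\gamma}\times\begin{cases}\sqrt j,& j\le s^q,\\ \sqrt s\,j^{\gamma/2},& s^q\le j\le s^2,\\ s^{3/2-1/q},& j\ge s^2.\end{cases}$$
4. *For every $(s_0,q_0)$, it is $\sqrt j\,n^{-\gamma}$ when $j\le s$, and $\sqrt s\max\{n^{-\gamma},(s/n)^{\gamma_0}\}$ when $j\ge s^2$.*

Parts 2 and 3 differ polynomially inside the range $s^q<j<s^2$, which is empty at $q=2$. The largest ratio is modest, namely $s^{\gamma(1-2\gamma)/2}$. It still shows that intervals of deterministic length are polynomially suboptimal there at sparse models.

The gain from lighter tails can be much larger. With $q_0=2$ and $j\ge s^2$, part 4 gives $\max(\sqrt s\,n^{-\gamma},s/\sqrt n)$. This equals the finite-variance length in part 1 precisely when $s\ge n^{2/q-1}$, a range compatible with (9) for $q>4/3$.

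The reason is that unobserved shocks can move $\theta^*$ by only about $n^{-\gamma}$ in Euclidean norm. That displacement dominates the error in one coordinate. For a dense loading it can be smaller than the estimation error already present.

**Remark 5 (precision matrix).** The bound on $\|\Sigma^{-1}\|_1$ is needed only for $U_l$. If it is weakened to $\lambda_{\min}(\Sigma)\ge1/K$, take $R_l=A_5\varrho_s$ in every block. The same proof gives Theorem 2 with $s_0$ replaced by $s$ in (2). Parts 1, 2 and 4 of Corollary 4 thus need no sparsity of $\Sigma^{-1}$.

**Remark 6 (computation).** Apart from (4), all programs are convex with efficiently checkable constraints. If $s^{5/2}\log p\le n$, one may replace (4) by the entrywise constraint $\|\widehat\Omega\widehat\Sigma_1-I_p\|_{\max}\le A_2\sqrt{L/n}$ of Cai et al. (2011). Theorem 2 then holds for a polynomial-time procedure; see Appendix B.2.

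## 5. Discussion

Under (9), formula (2) describes what honest inference can gain from a model that is better than assumed. Sparse loadings gain nothing from lighter tails. Dense loadings gain from lighter tails but not from greater sparsity. Intermediate loadings can gain from both, but only when infinite variance is allowed.

These results concern rates. The interval is conservative, needs the constant $K$, and has not been calibrated numerically. We have not determined the exact logarithmic factors or treated $s\log p\gg\sqrt n$. We also do not know whether full adaptation is possible in polynomial time beyond the range of Remark 6.

## Appendix A. Auxiliary Lemmas

In Lemmas 7–10 the law belongs to $\mathcal P(s,q)$. Expectations involving $V$ are over a fresh observation, with all estimates held fixed. Write $N(u)=\|u\|_2+\|u\|_1/\sqrt s$.

**Lemma 7.** *For each fold $f$, with probability at least $1-C/p$,*
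$$|u^{\mathrm T}(\widehat\Sigma_f-\Sigma)v|\le C\sqrt{sL/n}\,N(u)N(v)\quad\text{for all }u,v.$$

**Lemma 8.** *There is an event $\mathcal E_1$, determined by fold 1 and of probability at least $1-C/p$, on which the following hold.*

1. *$\mathbb E(V^q|X)\le C$, $|X^{\mathrm T}(\widehat\beta-\theta^*)|\le C$, and $\mathbb E\zeta(X)^2\le C/n$. If the law is in $\mathcal P(s_0,q_0)$, then also $\mathbb EV^{q_0}\le C$.*
2. *$\|\widehat\Omega\|_{\mathrm{op}}\le K$, and $|u^{\mathrm T}(\widehat\Omega\Sigma-I_p)v|\le C\sqrt{sL/n}$ for all $2s$-sparse unit vectors $u,v$.*

**Lemma 9.** *For $m\le m'$, we always have $\widehat r_{m'}\le\sqrt{m'/m}\,\widehat r_m$. There is an event $\mathcal E_2\subseteq\mathcal E_1$, determined by folds 1 and 2 and of probability at least $1-C/p$, on which*
$$\mathbb E\min(V,V^2/\tau_m)\le C\widehat r_m\quad\text{for all }m\le s.$$

**Lemma 10.** *On $\mathcal E_2$, for every $m\le s$ and unit vector $u$, the variable $\xi=\xi_m(\theta^*)$ satisfies*
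$$|\xi|\le C\tau_m,\qquad \mathbb E\xi^2\le C\tau_m\widehat r_m,\qquad \|\mathbb E(X\xi)\|_2\le C\varrho_m,\qquad \mathbb E\{(u^{\mathrm T}X)^2\xi^2\}\le\frac{Cn\varrho_m^2}{mL}.$$

The lower bound uses the following family. Let $X=(1,X_2,\dots,X_p)$ have independent Rademacher entries after the first, and let $[t]$ denote $t$ clipped to $[-1,1]$. Given $w,w'\in\mathbb R^p$ and $\pi,\pi'\in[0,1/4]$, draw conditionally independent variables

$$H|X\sim\mathrm{Bernoulli}\{\pi(1-[X^{\mathrm T}w])\},\qquad H'|X\sim\mathrm{Bernoulli}\{\pi'(1-[X^{\mathrm T}w'])\}.$$

Using independent randomness, set

$$Y=\begin{cases}Z&\text{with probability }1-\alpha/2,\\ -W-2\pi^{-1/q_0}H-2\pi'^{-1/q}H'&\text{with probability }\alpha/2.\end{cases}$$

Here $W$ has the triangular density on $[0,2]$, and $Z$ is normal with unit variance and $P(Z\le0)=\alpha/(2-\alpha)$. A shock term is omitted when its parameter $\pi$ or $\pi'$ is zero.

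Call the resulting law $\overline P$. Let $P$ be $\overline P$ conditioned on $\mathcal G=\{|X^{\mathrm T}w|\le1,\ |X^{\mathrm T}w'|\le1\}$. Call a vector *small* if it has at most $n$ nonzero entries and Euclidean norm at most $1/(7\sqrt\ell)$.

**Lemma 11.** *Let $w,w'$ be small and $K\ge K_0$. Then $\overline P(\mathcal G^c)\le n^{-4}$, and $P$ satisfies Conditions 1 and 2. It satisfies (1) with*

$$\beta^*=0,\qquad \theta^*=\vartheta e_1+\pi^{\gamma_0}(w-e_1)+\pi'^{\gamma}(w'-e_1), \tag{10}$$

*where $\vartheta$ depends only on $\alpha$. The moment bound in Condition 3 holds with exponent $q$, and also with exponent $q_0$ if $\pi'=0$.*

The next lemma uses the duality between moment matching and polynomial approximation (Lepski et al., 1999). Carpentier and Verzelen (2019) use related priors to test sparsity. We write $\mathsf d_0$ for the point mass at zero.

**Lemma 12.** *Let $\nu$ be a centered law on $[-b/2,b/2]$ with variance $\sigma^2$, and let $d\ge1$ be an integer. There are nonnegative measures $\lambda_\pm$ on $[-b,b]$, of common mass $\lambda\le\sigma^2d^2/b^2$, such that*
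$$\nu_0=\frac{\mathsf d_0+\lambda_+}{1+\lambda}\qquad\text{and}\qquad\nu_1=\frac{\nu+\lambda_-}{1+\lambda}$$
*have the same first $d$ moments.*

**Lemma 13.** *Let $B\subseteq\{2,\dots,p\}$ have size $J\le n$. Let $1\le m\le n/4$, $\pi=m/n$ and $b=\epsilon/(\ell\sqrt m)$, where $\epsilon>0$ is below an absolute constant. Let $\nu_0,\nu_1$ be laws on $[-b,b]$ with second moments at most $\epsilon/(J\ell^2)$. Let $M_t$ be the law of $(X_i,H_i)_{i\le n}$ under $\overline P$ when $w$ has i.i.d. entries from $\nu_t$ on $B$ and vanishes elsewhere. Then*
$$\mathrm{TV}(M_0,M_1)\le C(\sqrt\epsilon+1/n)$$
*in each of the following cases:*

*(a) $\nu_0=\mathsf d_0$, $\nu_1$ is centered, and $m^2\le4J$;*

*(b) $\nu_0$ and $\nu_1$ have the same first $\lceil\ell\rceil$ moments.*

## Appendix B. Proof of Main Results

### B.1 Proof of Proposition 1

Condition on folds 1 and 2, and assume $\mathcal E_2$. By Lemma 10, Bernstein's inequality and a union bound, with probability at least $1-C/p$,

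$$\|(\mathbb E_3-\mathbb E)\{X\xi_m(\theta^*)\}\|_\infty\le C\Big(\sqrt{\frac{\tau_m\widehat r_mL}{n}}+\frac{\tau_mL}{n}\Big)\le\frac{C\widehat r_m}{\sqrt m}\quad\text{for all }m\le s.$$

Together with $\|\mathbb E\{X\xi_m(\theta^*)\}\|_2\le C\varrho_m$, this makes $\theta^*$ feasible in (5).

Suppose $\theta^*$ is $k$-sparse, and put $v=\widetilde\theta-\theta^*$. Minimality of $\|\widetilde\theta\|_1$ gives $\|v\|_1\le2\sqrt k\|v\|_2$. Feasibility of both vectors gives $\|\widehat\Sigma_3v\|_{(k)}\le2A_3\varrho_k$.

Split $v$ into consecutive groups of $k$ entries, in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|v\|_2+\|v\|_1/\sqrt k\le3\|v\|_2$. On the event of Lemma 7 for fold 3, since $sL/n\le n^{-1/2}$,

$$\frac{\|v\|_2^2}{2K}\le v^{\mathrm T}\widehat\Sigma_3v\le6A_3\varrho_k\|v\|_2.$$

Because $\widehat\theta$ is a nearest $s$-sparse vector to $\widetilde\theta$, we get $\|\widehat\theta-\theta^*\|_2\le2\|v\|_2\le C\varrho_k$.

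For the second claim, put $r=(L/n)^\gamma+(mL/n)^{\gamma_0}\ge r_m^0$. Since $\widehat\Psi_m$ is nonincreasing, $\widehat r_m\le\max\{r,\widehat\Psi_m(r)\}$. Using $\min(V,tV^2)\le t^{q_0-1}V^{q_0}$, we find that on $\mathcal E_1$ the conditional mean of $\widehat\Psi_m(r)$ is at most

$$C\{mL/(nr)\}^{q_0-1}\le C(mL/n)^{\gamma_0}.$$

Off $\mathcal E_1$, use $\widehat r_m\le1$. Thus $\mathbb E\widehat r_m\le Cr+C/p$, and the claim follows from $\gamma,\gamma_0\le1/2$. ∎

### B.2 Proof of Theorem 2

Let $\mathcal E$ be the intersection of $\mathcal E_2$ with the event of Proposition 1. It is determined by folds 1–3, and $P(\mathcal E^c)\le C/p$. Condition on these folds and assume $\mathcal E$. By Lemma 9,

$$\|\Delta\|_2\le C\varrho_s\le C\sqrt{s/m}\,\varrho_m\qquad(1\le m\le s). \tag{11}$$

There are at most $CL$ blocks.

*Coverage of (7).* By Bernstein's inequality, the weights $g_i=X_i^{\mathrm T}\Sigma^{-1}a_B$ satisfy (6) in all blocks with probability at least $1-C/p$. So the programs are feasible. For the selected weights, (3) gives

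$$\begin{aligned}T_l-a_B^{\mathrm T}\Delta={}&\{\mathbb E_4(gX)-a_B\}^{\mathrm T}\Delta\\&+\mathbb E_4\big[g\{\mathbb E((V-\tau_0)_+|X)-\zeta(X)\}\big]\\&+\mathbb E_4\big[g\{\mathbb E(V\wedge\tau_0|X)-V\wedge\tau_0\}\big].\end{aligned}$$

By (6), (11) and $\|\Delta\|_1\le\sqrt{2s}\|\Delta\|_2$, the first term is at most $C\|a_B\|_2\,s\sqrt{L/n}\,\varrho_1\le C\|a_B\|_2\varrho_1$ in absolute value.

For the second term, $\mathbb E((V-\tau_0)_+|X)\le C\tau_0^{1-q}=C(L/n)^\gamma$. Markov's inequality gives $\mathbb E_4\zeta^2\le C/n$ with probability at least $1-\delta/4$. On this event, Cauchy–Schwarz bounds the term by $C\|a_B\|_2\varrho_1$ in every block.

Given the covariates, the third term is centered, with variance at most

$$C\|a_B\|_2^2\,\tau_0^{2-q}/n\le C\|a_B\|_2^2\varrho_1^2/L.$$

By Chebyshev's inequality and a union bound, it is at most $C\|a_B\|_2\varrho_1$ in all blocks with probability at least $1-\delta/4$.

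*Coverage of (8).* Since $|a_B^{\mathrm T}\Delta|\le\sqrt{2s}\|a_B\|_\infty\|\Delta_B\|_2$, it suffices to show $\|\Delta_B\|_2\le R_l$. The bound $A_5\varrho_s$ follows from (11).

Now consider a block with $s\le2^l<s^2$ and $m=\lceil2^{l/2}\rceil$. The vectors $D_4,D_5$ are independent. Because $\xi_m(\widehat\theta)=\xi_m(\theta^*)+X^{\mathrm T}\Delta$, their common mean is

$$\mu=\big[\widehat\Omega\Sigma\Delta+\widehat\Omega\,\mathbb E\{X\xi_m(\theta^*)\}\big]_B.$$

If $\Delta_B\ne0$, take the inner product with $\Delta_B/\|\Delta_B\|_2$. Lemmas 8 and 10 and (11) give

$$\|\Delta_B\|_2\le\|\mu\|_2+C\sqrt{sL/n}\,\|\Delta\|_2+C\varrho_m\le\|\mu\|_2+C\varrho_m. \tag{12}$$

The same lemmas give

$$\|\mu\|_2\le C(\|\Delta\|_2+\varrho_m). \tag{13}$$

By Lemma 10 and sub-Gaussianity, the covariance of $D_f$ has operator norm

$$\sigma^2\le C\varrho_m^2/(mL)+C\|\Delta\|_2^2/n\le C\varrho_m^2/(mL),$$

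where the last step uses (11) and $sL\le n$. Since $|B|\le m^2$,

$$\mathbb EU_l=\|\mu\|_2^2,\qquad \mathrm{var}(U_l)\le2\sigma^2\|\mu\|_2^2+|B|\sigma^4\le\frac{C\varrho_m^2(\|\mu\|_2+\varrho_m)^2}{L}. \tag{14}$$

By Chebyshev's inequality, with probability at least $1-\delta/4$, all these blocks satisfy

$$\|\mu\|_2^2\le|U_l|+C\varrho_m(\|\mu\|_2+\varrho_m).$$

This implies $\|\mu\|_2\le C(|U_l|^{1/2}+\varrho_m)$, so (12) gives $\|\Delta_B\|_2\le R_l$.

All intervals (7) and (8) therefore cover simultaneously, outside an event of probability at most $3\delta/4+C/p\le\delta$. Hence $\widehat I$ is honest.

*Length.* Let the law belong to $\mathcal P(s_0,q_0)$, and put $j=2^l$. By Proposition 1, interval (7) has expected length at most $CLa_{(j)}\sqrt j\,n^{-\gamma}$ when $l<l_*$.

For $s\le j<s^2$, relations (13) and (14) and Proposition 1 show that on $\mathcal E$ the conditional mean of $|U_l|^{1/2}$ is at most $C(\varrho_{s_0}+\varrho_m)$. Off $\mathcal E$, we have $R_l\le A_5\sqrt L$. Consequently

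$$\mathbb ER_l\le CL\max\{n^{-\gamma},(m_j/n)^{\gamma_0}\}.$$

This also holds for $l=l_*$, where $m_j=s$ and $R_l=A_5\varrho_s$.

The minimum in (2) is attained by its first argument for $j<s$, and by its second for $j\ge s^2$. Thus $\mathbb E|I_l|\le CLa_{(j)}\psi(j)\le CL\mathcal R$ in every block. Summing over the blocks proves the theorem.

*The variant in Remark 6.* Hoeffding's inequality gives $\|\widehat\Sigma_1-\Sigma\|_{\max}\le C\sqrt{L/n}$ with probability at least $1-C/p$. Then $\Sigma^{-1}$ is feasible, and $\|\widehat\Omega\Sigma-I_p\|_{\max}\le C\sqrt{L/n}$. The only change is in (12), where $\sqrt{sL/n}$ becomes $s\sqrt{L/n}$. In those blocks $m\ge\sqrt s$, so (11) bounds the affected term by $Cs^{5/4}\sqrt{L/n}\,\varrho_m\le C\varrho_m$. ∎

### B.3 Proof of Theorem 3

Assume $a\ne0$. Replacing $a$ by $-a$ and changing the signs of covariates as needed, we may suppose that $a_1\le0$ and that $a_i\ge0$ for $i\ge2$.

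*Reduction.* Suppose one prior is supported on laws in $\mathcal P(s_0,q_0)$ with $a^{\mathrm T}\theta^*\le t$, and another on laws in $\mathcal P(s,q)$ with $a^{\mathrm T}\theta^*\ge t+h$. Suppose also that the two mixture laws of the sample are within $1/4$ in total variation. Under the first mixture, an honest interval reaches both $(-\infty,t]$ and $[t+h,\infty)$ with probability at least $1-2\delta-1/4\ge1/4$. Hence

$$\mathcal L^*\ge h/4. \tag{15}$$

Fix a small constant $\epsilon>0$. When $\pi'=\epsilon/n$, the probability that some $H_i'$ equals one is at most $2\epsilon$. Omitting this shock therefore changes $\overline P^{\otimes n}$ by at most $2\epsilon$ in total variation.

*Step 1: unobserved shocks alone.* Put $\mathcal R_1=n^{-\gamma}\max_ja_{(j)}\sqrt{j\wedge s}$, and let $S$ index the $s-1$ largest absolute entries of $a$. Compare the law having $\pi=\pi'=0$ and $w=w'=0$ with the law having

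$$\pi=0,\qquad w=0,\qquad\pi'=\epsilon/n,\qquad w'=\frac{a_S}{7\sqrt\ell\,\|a_S\|_2}.$$

By Lemma 11, these laws belong to $\mathcal P(s_0,q_0)$ and $\mathcal P(s,q)$ respectively. Their samples are within $2\epsilon+n^{-3}$ in total variation. By (10) and $a_1\le0$, their targets differ by at least $cn^{-\gamma}\|a_S\|_2/\sqrt\ell$. Thus $\mathcal L^*\ge c\mathcal R_1/\sqrt\ell$.

This proves the theorem unless

$$\mathcal R>C_*\ell^{3/2}\mathcal R_1, \tag{16}$$

where $C_*$ is a large constant, chosen after $\epsilon$. Assume (16) from now on.

*Step 2: a nearly flat block.* The function $\psi$ is constant from $s^2$ onward, so the maximum in (2) is attained at some $j\le s^2$. Put $m=m_j=\max(s_0,\sqrt j)$ and $\pi=m/n$. By (16),

$$\psi(j)>C_*\ell^{3/2}\sqrt{j\wedge s}\,n^{-\gamma}.$$

Comparing with (2), and using $\psi(j)\le\sqrt j\,n^{-\gamma}\le sn^{-\gamma}$, we obtain

$$j>s\ge C_*^2\ell^3,\qquad \psi(j)=\min(\sqrt j\,n^{-\gamma},\sqrt s\,\pi^{\gamma_0}). \tag{17}$$

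Let $B$ contain the coordinates with ranks in $(j/2,j]$, excluding the intercept. Its size $J$ satisfies $j/4\le J\le j\le n$. Since $\psi(i)/\sqrt i$ is nonincreasing and $j$ is a maximizer,

$$a_{(j)}\le a_i\le\sqrt2\,a_{(j)}\qquad(i\in B).$$

*Step 3: the priors.* Set

$$\eta=\frac{\epsilon s}{j},\qquad \rho=\frac{\epsilon^2\psi(j)}{s\,\pi^{\gamma_0}\ell^2},\qquad b=\frac{\epsilon}{\ell\sqrt m},\qquad d=\lceil\ell\rceil.$$

By (17), $\rho\le\epsilon^2/(\sqrt s\,\ell^2)\le b/2$. Let $\nu$ be the law of $\rho(\chi-\eta)$, where $\chi\sim\mathrm{Bernoulli}(\eta)$.

- If $s_0\le\sqrt j$, take $\nu_0=\mathsf d_0$, $\nu_1=\nu$ and $\lambda=0$.
- If $s_0>\sqrt j$, so that $m=s_0$, take $\nu_0,\nu_1,\lambda$ from Lemma 12.

In both cases $\nu_0$ and $\nu_1$ have the same mean, and

$$J\lambda\le4\epsilon^3s_0,\qquad J\int x^2\,d\nu_t\le2\epsilon s\rho^2d^2\le\epsilon/\ell^2\quad(t=0,1). \tag{18}$$

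Under prior $\Pi_t$, draw the entries of $w$ on $B$ independently from $\nu_t$, and set the others to zero. Under $\Pi_0$, take $\pi'=0$ and $w'=0$. Under $\Pi_1$, take

$$\pi'=\epsilon/n,\qquad w'=\pi^{\gamma_0}\pi'^{-\gamma}\rho\eta\,\mathbf 1_B.$$

The bound $\psi(j)\le\sqrt j\,n^{-\gamma}$ gives $\|w'\|_2\le\epsilon^2/\ell^2$, so $w'$ is small. By (18) and Markov's inequality, $w$ is small with probability at least $1-49\epsilon$ under either prior.

*Step 4: sparsity and separation.* Define $\theta^*$ by (10). For $i\in B$, its entries are $\pi^{\gamma_0}w_i$ under $\Pi_0$ and $\pi^{\gamma_0}(w_i+\rho\eta)$ under $\Pi_1$. Thus the unobserved shock turns the dense vector $w$ drawn under $\Pi_1$ into a sparse coefficient vector.

The expected number of nonzero slopes is at most $J\lambda$ under $\Pi_0$, and at most $J(\eta+\lambda)$ under $\Pi_1$. By (18) and Markov's inequality, these numbers are smaller than $s_0$ and $s$ respectively, with probability at least $1-C\epsilon$. This leaves room for the intercept.

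Since $a_1\le0$, the mean of $a^{\mathrm T}\theta^*$ under $\Pi_1$ exceeds its mean under $\Pi_0$ by at least

$$\pi^{\gamma_0}\rho\eta\sum_{i\in B}a_i\ \ge\ \Gamma:=\frac{\pi^{\gamma_0}\rho\,\epsilon s\,a_{(j)}}{4}=\frac{\epsilon^3\mathcal R}{4\ell^2}.$$

By (18), its variance under either prior is at most

$$4\pi^{2\gamma_0}a_{(j)}^2\,\epsilon s\rho^2d^2=\frac{64d^2}{\epsilon s}\Gamma^2.$$

By (17), for large $C_*$ the target is within $\Gamma/3$ of its prior mean with probability at least $1-\epsilon$.

*Step 5: indistinguishability.* After $H'$ is omitted, the sample is obtained from $(X_i,H_i)_{i\le n}$ by the same randomization under both priors. Lemma 13(a) applies if $s_0\le\sqrt j$, since then $m^2=j\le4J$. Otherwise Lemma 13(b) applies.

Condition each prior on the events of smallness, sparsity and concentration above, and replace $\overline P$ by $P$. By Lemma 11, the resulting priors are supported on the required classes. Their targets are separated by $\Gamma/3$. Their mixtures are within $C(\sqrt\epsilon+1/n)\le1/4$ in total variation. Now (15) completes the proof. ∎

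## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 7

For fixed unit vectors $u,v$, the product $(u^{\mathrm T}X)(v^{\mathrm T}X)$ is sub-exponential. Take $1/4$-nets of the unit spheres on all supports of size $s$. There are at most $(9p)^{2s}$ pairs of net points. Bernstein's inequality and a union bound give the bound $C\sqrt{sL/n}$ on the nets, and hence for all $s$-sparse unit vectors.

Any vector $u$ splits, in decreasing order of magnitude, into $s$-sparse pieces whose Euclidean norms sum to at most $N(u)$. Bilinearity finishes the proof. ∎

### C.2 Proof of Lemma 8

We use Proposition 2 of Wu et al. (2025) with $t=\log p$. It assumes bounded covariates, eigenvalues of $\Sigma$ bounded above and below, and bounded standardized third moments of linear forms. It also assumes a continuous conditional density that is Lipschitz at zero and bounded below there. Conditions 1 and 2 imply all of these. For $s$-sparse $\beta^*$ and sufficiently small $sL/n$, it gives, with probability at least $1-2/p$,

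$$\|\widehat\beta-\beta^*\|_2\le C\sqrt{sL/n},\qquad\|\widehat\beta-\beta^*\|_1\le Cs\sqrt{L/n}.$$

Thus $z=X^{\mathrm T}(\widehat\beta-\beta^*)$ satisfies $|z|\le C$ and $\mathbb Ez^4\le C(sL/n)^2\le C/n$. Part 1 follows from (3), $\alpha V\le(-\varepsilon)_++|z|$, and $0\le\zeta\le Kz^2/(2\alpha)$.

A symmetric matrix $M$ with $\|M\|_1\le K$ has $\|M\|_{\mathrm{op}}\le K$, so $N(Mu)\le KN(u)$. Lemma 7 therefore gives $|u^{\mathrm T}M(\widehat\Sigma_1-\Sigma)v|\le C\sqrt{sL/n}$, simultaneously for all such $M$ and all $2s$-sparse unit vectors $u,v$. Taking $M=\Sigma^{-1}$ shows that (4) is feasible. Taking $M=\widehat\Omega$ gives part 2. ∎

### C.3 Proof of Lemma 9

For $t=\sqrt{m'/m}\ge1$, we have $\widehat\Psi_{m'}(tr)\le t\widehat\Psi_m(r)$ and $r_{m'}^0\le tr_m^0$. This proves the first claim.

Condition on fold 1, assume $\mathcal E_1$, and put $\Psi_m(r)=\mathbb E\widehat\Psi_m(r)$. The summands of $\widehat\Psi_m(r)$ lie between $0$ and $V$. Apply Chernoff's bound with parameter $(L/n)^{1/q}$, using $e^{-x}\le1-x+x^q$ for $x\ge0$. For each fixed $r$, this gives

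$$P\{\widehat\Psi_m(r)<\Psi_m(r)-C_1(L/n)^\gamma\}\le p^{-2}.$$

Choose a constant $C_2\ge C_1+2$ that also bounds $\mathbb EV$. The ratio $\Psi_m(r)/r$ is continuous and nonincreasing, and is at most $C_2$ at $r=1$.

If the ratio is at most $C_2$ at $r_m^0$, it is at most $C_2$ at $\widehat r_m$. Otherwise it equals $C_2$ at some $r_*\in(r_m^0,1]$. With probability at least $1-p^{-2}$, we then have $\widehat\Psi_m(r_*)\ge2r_*$, which forces $\widehat r_m\ge r_*$. In both cases $\Psi_m(\widehat r_m)\le C_2\widehat r_m$. A union bound over $m$ completes the proof. ∎

### C.4 Proof of Lemma 10

Write $\tau=\tau_m$ and $r=\widehat r_m$. Since $\sqrt{mL/n}\le r\le1$, we have $\tau\ge\tau r\ge1$. Both $(V-\tau)_+$ and $(V\wedge\tau)^2/\tau$ are at most $\min(V,V^2/\tau)$. Lemmas 8 and 9 therefore give

$$|\xi|\le C\tau,\qquad\mathbb E\xi^2\le C\tau r,\qquad\mathbb E(\xi^2|X)\le C\tau,\qquad\mathbb E(V-\tau)_+\le Cr.$$

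By (3), $\mathbb E(\xi|X)=\mathbb E((V-\tau)_+|X)-\zeta(X)$. Split each of the remaining expectations according to whether $|u^{\mathrm T}X|\le C\sqrt L$. On the complement, use the sub-Gaussian tail together with $\mathbb E(V|X)\le C$ or $\mathbb E(\xi^2|X)\le C\tau$. This gives

$$|\mathbb E(u^{\mathrm T}X\,\xi)|\le C(\sqrt L\,r+n^{-1}+n^{-1/2})\le C\varrho_m,$$

$$\mathbb E\{(u^{\mathrm T}X)^2\xi^2\}\le CL\tau r+C\tau/n\le CL\tau r=\frac{Cn\varrho_m^2}{mL}.\qquad∎$$

### C.5 Proof of Lemma 11

A small vector has $|w_1|\le1/2$, so Hoeffding's inequality gives $\overline P(|X^{\mathrm T}w|>1)\le2e^{-49\ell/8}$. Hence $\overline P(\mathcal G^c)\le n^{-4}$.

Conditioning on $\mathcal G$ at most doubles tail probabilities. It changes $\Sigma=I_p$ only on a block of size at most $2n+1$, and by at most $2n^{-4}$ in each entry. Thus $\|\Sigma^{-1}\|_1\le2$, and Condition 1 holds.

The conditional density of $Y$ is a mixture of a normal density and translated triangular densities. It is bounded and Lipschitz, and its value at zero is bounded below in terms of $\alpha$. Also $P(Y\le0|X)=\alpha$, so $\beta^*=0$ and Condition 2 holds.

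No clipping occurs on $\mathcal G$. Therefore

$$\alpha^{-1}\mathbb E\{Y\mathbf 1(Y\le0)|X\}=\vartheta-\pi^{\gamma_0}(1-X^{\mathrm T}w)-\pi'^\gamma(1-X^{\mathrm T}w'),$$

which is (10). Finally, $\mathbb E\{(\pi^{-1/q_0}H)^{q_0}|X\}\le2$ and $\mathbb E\{(\pi'^{-1/q}H')^q|X\}\le2$. Minkowski's inequality gives the moment bounds. ∎

### C.6 Proof of Lemma 12

Let $G$ be a polynomial of degree at most $d$, and let $\|G\|$ be its supremum norm on $[-b,b]$. Bernstein's polynomial inequality states that $|G'(x)|\le d\|G\|/\sqrt{b^2-x^2}$. Apply it to $G$ on $[-b,b]$, and then to $G'$ on $[-3b/4,3b/4]$. This gives $|G''|\le3d^2\|G\|/b^2$ on $[-b/2,b/2]$. Since $\nu$ is centered,

$$\Big|\int G\,d\nu-G(0)\Big|\le\frac{3\sigma^2d^2}{2b^2}\|G\|.$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\lambda_+-\lambda_-$ on $[-b,b]$ of total variation at most $3\sigma^2d^2/(2b^2)$. Taking $G=1$ shows that its two parts have equal mass. Then $\nu+\lambda_-$ and $\mathsf d_0+\lambda_+$ agree on all such $G$. ∎

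### C.7 Proof of Lemma 13

*Case (a).* Take the law with $w=0$ as reference. The likelihood ratio of one observation is $1+h[X^{\mathrm T}w]$, where $h=(\pi-H)/(1-\pi)$. Under the reference law, $h$ is centered and independent of $X$, with $|h|\le1$ and $\kappa:=\mathbb Eh^2\le2\pi$.

Condition the prior on $w$ being small, at a cost of at most $49\epsilon$ in total variation. For small $w$, removing the clipping changes the one-observation ratio by at most $n^{-2}$ in $L_1$, by Cauchy–Schwarz and Lemma 11. It changes the product over the sample by at most $(1+n^{-2})^n-1\le2/n$.

Let $\Lambda$ be the average of the unclipped products over the conditioned prior. It has mean one. If $w,\widetilde w$ are independent draws from the unconditioned prior, then

$$\mathbb E\Lambda^2=\mathbb E\{(1+\kappa w^{\mathrm T}\widetilde w)^n\mid w,\widetilde w\text{ small}\}\le(1-49\epsilon)^{-2}\,\mathbb Ee^{n\kappa w^{\mathrm T}\widetilde w}.$$

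The variables $n\kappa w_i\widetilde w_i$ are independent, centered, and bounded by $2mb^2\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{n\kappa w^{\mathrm T}\widetilde w}\le\exp\{4m^2J(\epsilon/J)^2\}\le e^{16\epsilon^2}.$$

Hence $\mathbb E|\Lambda-1|\le C\sqrt\epsilon$, which proves (a).

*Case (b).* Replace $\nu_0$ by $\nu_1$ one coordinate at a time. When coordinate $j$ is replaced, put $z_i=\sum_{j'\ne j}X_{ij'}w_{j'}$. Its summands are independent, centered and bounded by $\epsilon/\ell$, with total variance at most $\epsilon/\ell^2$. Bernstein's inequality gives

$$P\Big(\max_{i\le n}|z_i|>1/2\Big)\le2n\,e^{-\ell/(10\epsilon)}\le n^{-3}.$$

Condition on all covariates and on the other coordinates of $w$, and suppose $\max_i|z_i|\le1/2$. Then no clipping occurs. With $\pi_i=\pi(1-z_i)$, the likelihood ratio against $w_j=0$ is

$$\prod_{i=1}^n(1+w_jh_i),\qquad h_i=-\frac{\pi X_{ij}(H_i-\pi_i)}{\pi_i(1-\pi_i)}.$$

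Under $w_j=0$, the $h_i$ are independent and centered, with $\mathbb Eh_i^2\le4\pi$. The coefficients of the powers $w_j^k$ in the product are therefore orthogonal, with second moments at most $(4m)^k/k!$.

Averaging over $\nu_0$ and over $\nu_1$ gives the same terms for $k\le\lceil\ell\rceil$. The squared $L_2$ distance between the two averages is thus at most

$$4\sum_{k>\ell}\frac{(4mb^2)^k}{k!}\le4\sum_{k>\ell}(4\epsilon^2)^k\le n^{-4}.$$

Each replacement costs at most $n^{-3}+n^{-2}$ in total variation. There are $J\le n$ replacements, which proves (b). ∎
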